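# Asymptotic inference about extreme expectiles under regular variation alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian confidence intervals for extreme expectiles are justified by a second-order condition on the tail and by bias conditions involving the unknown distribution. This article determines what is possible without them, for independent copies of a positive, continuous loss with tail index $\gamma\in(0,1)$. We construct an interval whose coverage converges to the nominal level under regular variation alone, uniformly over all expectile levels $\tau\in[1/2,1)$. Any interval that is pointwise valid in this model must have at least the same order of length, outside a nowhere dense subset of the von Mises distributions. When $\gamma\le 1/2$ and $n(1-\tau)\to\infty$, our constant is also optimal. When $\gamma>1/2$ or $n(1-\tau)$ is bounded, the constant can be made arbitrarily small, but not zero. We also prove that an estimator consistent throughout the standard second-order model, with $\rho\le0$, exists if and only if $n(1-\tau)\to\infty$. No threshold selection or bias reduction therefore makes extrapolation consistent in that model. Finally, for a power second-order term and bounded $n(1-\tau)$, we find the optimal order of length and attain it with a data-driven Gaussian interval.

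**Keywords:** Bias reduction, Bootstrap, Expectiles, Extreme values, Lower bounds, Regular variation

## 1 Introduction

The expectile of an integrable loss $Y$ at level $\tau$ is the solution $\xi_\tau$ of

$$\mathbb E\,\psi_\tau(Y-\xi_\tau)=0,\qquad \psi_\tau(y)=\tau y_+-(1-\tau)y_- . \tag{1.1}$$

Risk management requires it at levels close to 1, often beyond the range of the data, together with a reliable statement of uncertainty.

For heavy tails, Daouia et al. (2018) introduced two extrapolated estimators, based respectively on Least Asymmetrically Weighted Squares (LAWS) and on quantiles. Padoan and Stupfler (2022) corrected the associated Gaussian intervals, Girard et al. (2022) reduced their bias, and Daouia et al. (2023) combined bias reduction with a refined variance. The coverage theorems of the last paper assume a second-order term of power form and an intermediate level at which this term is negligible. They limit how far one may extrapolate and, for LAWS, require a finite variance. It is natural to ask which restrictions belong to the method and which to the problem.

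Some procedures are known to need only a first-order condition. For a heavy-tailed mean, the self-normalized limits of Logan et al. (1973) support the subsampling of Romano and Wolf (1999) and the parametric bootstrap of Cornea-Madeira and Davidson (2015). Daouia et al. (2023) mention the latter as an unexplored route. Müller and Wang (2017) use a fixed number of order statistics for quantiles and tail conditional expectations at levels $1-c/n$, and Müller (2020) uses this device for the mean.

In the other direction, the bounds of Hall and Welsh (1984), Drees (2001), Novak (2014), Carpentier and Kim (2014) and Sasaki and Wang (2022) concern performance that is uniform over a class of distributions. They do not restrict a procedure that only has to work at each fixed distribution, which is the guarantee given in the expectile literature.

This paper solves the problem under that pointwise requirement. Theorem 1 gives one interval with asymptotically exact coverage at central, intermediate and arbitrarily extreme levels, whether or not the variance is finite. Theorems 2 and 4 give matching lower bounds, each valid outside a nowhere dense set. With $\nu_n=n(1-\tau_n)$, the optimal lengths on the logarithmic scale are as follows.

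| Model | Regime | Order of length | Constant |
|---|---|---|---|
| Regular variation | $\nu_n\to\infty$, $\gamma\le1/2$ | LAWS standard error | $2z_{1-\alpha/2}$ |
| Regular variation | $\nu_n\to\infty$, $\gamma>1/2$ | $\nu_n^{\gamma-1+o(1)}$ | arbitrarily small, not zero |
| Regular variation | $\nu_n$ bounded | $1+\log_+(1/\nu_n)$ | arbitrarily small, not zero |
| Power second-order term | $\nu_n$ bounded | $n^{\rho/(1-2\rho)}\log(n/\nu_n)$ | arbitrarily small, not zero |

Theorem 3 concerns estimation when $\nu_n$ does not tend to infinity. Every estimator that is consistent for power second-order terms underestimates the expectile by an unbounded factor, along a subsequence, at some distribution satisfying the second-order condition with $\rho=0$. Thus the usual exclusion of $\rho=0$ cannot be removed by a better method.

All results are asymptotic, and no finite-sample claim is made. Section 2 sets out the framework. Section 3 constructs the interval, Section 4 gives the lower bounds, and Section 5 treats bias reduction. Appendix A contains the proofs.

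## 2 Statistical framework and inferential question

Let $Y_1,\dots,Y_n$ be independent copies of $Y>0$, with continuous distribution function $F=1-\overline F$ and order statistics $Y_{[1]}\ge\dots\ge Y_{[n]}$. Write $Q(u)$ for the quantile of level $1-u$. Our model $\mathcal R$ consists of all such $F$ for which

$$Q(ux)/Q(u)\to x^{-\gamma}\quad\text{as }u\downarrow0,\text{ for all }x>0,$$

for some $\gamma\in(0,1)$. The Pareto distribution with index $\gamma$ has $Q(u)=u^{-\gamma}$. In $\mathcal R$ one has $\xi_\tau\sim c(\gamma)Q(1-\tau)$ as $\tau\uparrow1$, where $c(\gamma)=(\gamma^{-1}-1)^{-\gamma}$ (Bellini and Di Bernardino, 2017).

The second-order condition $\mathcal C_2(\gamma,\rho,A)$, where $\rho\le0$ and $A\to0$ has constant sign, reads

$$\frac{\log Q(1/(tx))-\log Q(1/t)-\gamma\log x}{A(t)}\to\int_1^x s^{\rho-1}ds\quad\text{as }t\to\infty.$$

We denote by $\mathcal H$ the set of $F\in\mathcal R$ satisfying it with $A(t)=b\gamma t^\rho$, for some $b\ne0$ and $\rho<0$. This is the tail assumption of Daouia et al. (2023).

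Let $\tau=\tau_n\in[1/2,1)$, and put

$$p=1-\tau,\qquad \nu=np,\qquad \xi=\xi_\tau,\qquad \psi=\psi_\tau,\qquad b_n=Q(1/n).$$

We distinguish three regimes:

- the *Gaussian regime*, where $\nu_n\to\infty$ and $\gamma\le1/2$;
- the *stable regime*, where $\nu_n\to\infty$ and $\gamma>1/2$;
- the *extreme regime*, where $\nu_n$ is bounded.

In the extreme regime set $r_n=1+\log_+(1/\nu)$. In the other two set

$$r_n=\frac{\sigma_n}{\xi D_n},\qquad \sigma_n^2=n\,\mathbb E[\psi(Y\wedge b_n-\xi)^2],\qquad D_n=\nu+(1-2p)n\overline F(\xi).$$

If $\gamma<1/2$ and $\tau_n\to1$, then $\nu r_n^2\to2\gamma^3/(1-2\gamma)$, the asymptotic variance of LAWS. In the stable regime $r_n\asymp b_n/(\nu\xi)=\nu^{\gamma-1+o(1)}$.

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard Gaussian distribution function and put $z=z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Confidence intervals are closed subintervals of $[0,\infty]$, and their length is $\ell([x,y])=\log(y/x)$. A sequence $I_n$ is *valid* on a model if

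$$\liminf_{n\to\infty}\mathbb P_F(\xi_{\tau_n}\in I_n)\ge1-\alpha\quad\text{for each fixed }F\text{ in that model.}$$

An estimator is *consistent* if its ratio to $\xi_{\tau_n}$ tends to 1 in probability. The question is how short a valid interval can be.

## 3 Pareto-calibrated inference at all levels

Let $H_j=j^{-1}\sum_{i\le j}\log(Y_{[i]}/Y_{[j+1]})$ be the Hill estimator, and let $\widehat\gamma$ be $H_{\lfloor\sqrt n\rfloor}$ projected onto $[1/n,1-1/n]$. It converges in probability to $\gamma$ throughout $\mathcal R$ (Mason, 1982), but at no guaranteed rate. We use it only where convergence suffices.

Fix an integer $k\ge1$, which does not grow with $n$, and let $g\in(0,1)$.

If $\nu>k$, replace each of the $k$ largest observations by $Y_{[k]}/(1-g)$ and call the resulting sample $(Y_i^\circ)$. This is a fixed-$k$ version of the tail imputation of Peng (2001). Put

$$\Psi_n(x)=\sum_i\psi(Y_i^\circ-x),\quad N_n(x)^2=\sum_i\psi(Y_i^\circ-x)^2,\quad \widehat D(x)=\nu+(1-2p)\#\{i:Y^\circ_i>x\}.$$

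The LAWS estimator of this sample and its relative standard error are given by

$$\Psi_n(\widehat\xi)=0,\qquad \widehat s=\frac{N_n(\widehat\xi)}{\widehat\xi\,\widehat D(\widehat\xi)}. \tag{3.1}$$

If $\nu\le k$, put $L=\log(k/\nu)$ and use the quantile-based estimator

$$\widehat\xi=c(g)\,Y_{[k+1]}\,e^{LH_k},\qquad \widehat s=H_k\sqrt{(1+L^2)/k}. \tag{3.2}$$

In both cases set $T_n(g)=\log(\widehat\xi/\xi)/\widehat s$. Let $t_a(g)$ be the $a$-quantile of $T_n(g)$ when the data are Pareto with index $g$, for the same $n$, $\tau$ and $k$. It can be computed by simulation. Taking $g=\widehat\gamma$ throughout, define

$$\widehat I_{n,k}(\tau)=\Big[\widehat\xi\,e^{-\widehat s\,t_{1-\alpha/2}(\widehat\gamma)},\ \widehat\xi\,e^{-\widehat s\,t_{\alpha/2}(\widehat\gamma)}\Big].$$

**Theorem 1.** *Let $F\in\mathcal R$.*

*(i) For every $k\ge1$,*

$$\sup_{1/2\le\tau<1}\Big|\mathbb P\big(\xi_\tau\in\widehat I_{n,k}(\tau)\big)-(1-\alpha)\Big|\to0 .$$

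*(ii) In the Gaussian regime, $\ell(\widehat I_{n,k}(\tau_n))/r_n\to2z$ in probability for every $k$.*

*(iii) In the stable and extreme regimes, $\ell(\widehat I_{n,k}(\tau_n))=O_{\mathbb P}(r_n)$ for every $k$, and for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\big(\ell(\widehat I_{n,k}(\tau_n))>\varepsilon r_n\big)=0 .$$

Part (i) involves no bias condition and no limit on the extrapolation. Part (iii) suggests letting $k$ grow slowly, perhaps in a data-driven way. The next section shows that neither this nor any other device improves the order of length while keeping validity.

## 4 Lower bounds for pointwise valid inference

Put $V(t)=\log Q(e^{-t})$, so that $Y$ is distributed as $e^{V(E)}$ with $E$ standard exponential. Let $\mathcal V_\gamma\subset\mathcal R$ be the von Mises class, defined by $V\in C^1[0,\infty)$, $V'>0$ and $V'(t)\to\gamma$. Equip it with the distance

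$$|V(0)-\widetilde V(0)|+\sup_t|V'(t)-\widetilde V'(t)|.$$

We require validity only on $\mathcal V_\gamma$, so the procedure may know the tail index.

**Theorem 2.** *Let $\gamma\in(0,1)$ and let $I_n$ be valid on $\mathcal V_\gamma$. For every $\delta>0$ there is an open dense set $\mathcal O\subset\mathcal V_\gamma$ such that the following holds for all $F\in\mathcal O$.*

*(i) In the Gaussian regime, $\limsup_n\mathbb P_F(\ell(I_n)\le(2z-\delta)r_n)<1$.*

*(ii) In the stable and extreme regimes, there is $\varepsilon>0$ such that $\limsup_n\mathbb P_F(\ell(I_n)\le\varepsilon r_n)\le\alpha+\delta$.*

An exceptional set is unavoidable: one may test consistently whether $F$ equals a given $F_0$, and report its expectile on acceptance. The bounds nevertheless reach well-behaved distributions. Those that are exactly Pareto above some threshold are dense in $\mathcal V_\gamma$, so $\mathcal O$ contains a relatively open dense set of them.

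In the extreme regime $r_n\ge1$, so valid intervals cannot shrink. The next result describes what happens to a procedure that does shrink on $\mathcal H$.

**Theorem 3.** *Assume that $\liminf_n\nu_n<\infty$. Let $R_n\ge0$ be statistics such that, for each $F\in\mathcal H$, there is $C_F<\infty$ with $\mathbb P_F(R_n\le C_F\,\xi_{\tau_n})\to1$. Then, for every $\gamma\in(0,1)$, there is $F\in\mathcal V_\gamma$ satisfying $\mathcal C_2(\gamma,0,A)$, with $A$ smooth and monotone, such that*

$$R_n/\xi_{\tau_n}\to0\quad\text{in probability along a subsequence.}$$

*For an arbitrary sequence of levels, an estimator that is consistent at every $F\in\mathcal R$ satisfying a second-order condition therefore exists if and only if $\nu_n\to\infty$.*

Take $R_n$ to be the upper endpoint of any interval that shrinks to the expectile on $\mathcal H$, such as a bias-reduced Gaussian interval with a data-driven threshold. At the distribution provided by the theorem, its coverage tends to 0 along a subsequence. The quantile and the Expected Shortfall are of the same order as the expectile, so the first assertion of Theorem 3 holds for them too.

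## 5 Bias-reduced inference under a power second-order condition

We now ask how much bias reduction can achieve on $\mathcal H$ in the extreme regime. Write $\beta=-\rho$. Following an idea of Hall and Welsh (1985), we estimate $\beta$ from two widely separated thresholds. Put

$$\Delta_j=\log Y_{[j]}-2\log Y_{[2j]}+\log Y_{[4j]},\qquad j_0=\lfloor n/\log n\rfloor,\qquad \beta^*=\frac{\log|\Delta_{j_0}|}{\log(j_0/n)}.$$

With $\theta=1/(4+8|\beta^*|)$, $j_1=\lfloor n^{1-\theta}\rfloor$ and $j_2=\lfloor n^{1-2\theta}\rfloor$, let

$$\widehat\beta=\frac{\log|\Delta_{j_1}/\Delta_{j_2}|}{\log(j_1/j_2)},\qquad \widehat d=\frac{\Delta_{j_1}(n/j_1)^{\widehat\beta}}{(2^{\widehat\beta}-1)^2}.$$

For a fixed $\lambda>0$, correct the Hill estimator in the manner of Caeiro et al. (2005):

$$K=\big\lfloor\lambda n^{2\widehat\beta/(1+2\widehat\beta)}\big\rfloor,\qquad \widetilde\gamma=H_K+\frac{\widehat d\,\widehat\beta}{1+\widehat\beta}\Big(\frac Kn\Big)^{\widehat\beta}.$$

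Let $\overline Y$ be the sample mean and $\widetilde\xi$ the root $x>\overline Y$ of

$$x^{1-\widetilde\gamma}(x-\overline Y)^{\widetilde\gamma}=c(\widetilde\gamma)\,Y_{[K+1]}\,(K/\nu)^{\widetilde\gamma}. \tag{5.1}$$

The interval is $\widetilde I_{n,\lambda}=[\widetilde\xi\exp(\pm z\widetilde\gamma\log(K/\nu)/\sqrt K)]$, or $[0,\infty]$ if one of these quantities is undefined.

For the lower bound, let $\mathcal W_\beta\subset\mathcal H$ consist of the $V\in\bigcup_\gamma\mathcal V_\gamma$ for which $e^{\beta t}(V'(t)-\gamma)$ has a finite nonzero limit. Its topology is given by the norm $|V(0)|+|\gamma|+\sup_te^{\beta t}|V'(t)-\gamma|$.

**Theorem 4.** *Assume that $\nu_n$ is bounded, and put $r_n^\star=n^{-\beta/(1+2\beta)}\log(1/p)$.*

*(i) For every $F\in\mathcal H$ and $\lambda>0$, one has $\mathbb P(\xi_{\tau_n}\in\widetilde I_{n,\lambda})\to1-\alpha$ and $\ell(\widetilde I_{n,\lambda})\le(2z\gamma\lambda^{-1/2}+o_{\mathbb P}(1))\,r_n^\star$.*

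*(ii) Let $I_n$ be valid on $\mathcal W_\beta$ and let $\delta>0$. For every $F$ in an open dense subset of $\mathcal W_\beta$, there is $\varepsilon>0$ such that $\limsup_n\mathbb P_F(\ell(I_n)\le\varepsilon r_n^\star)\le\alpha+\delta$.*

Bias reduction thus gains any constant factor on $\mathcal H$. A better order needs a further assumption, even when $\rho$ is known.

## Appendix A Theoretical results and proofs

The series representation in Lemma 1 goes back to LePage et al. (1981). Topological obstructions to consistency appear in Le Cam and Schwartz (1960), diagonal constructions of a single bad distribution in Devroye (1983), and testing bounds on interval length in Low (1997).

### A.1 Auxiliary results

The first lemma shows that the studentized statistic has the same limit under $F$ as under nearby Pareto distributions.

**Lemma 1.** *Let the data follow either a fixed $F\in\mathcal R$ with index $\gamma$, or the Pareto distribution with index $\gamma_n\to\gamma\in(0,1)$. Let $g_n$ be functions of the order statistics that converge to $\gamma$ in probability. Assume that $p\to p_0$, that $\nu\to\nu_0\in[0,\infty]$, and that the same formula, (3.1) or (3.2), applies for all $n$.*

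*Then $T_n(g_n)$ converges to a continuous distribution that depends only on $\gamma$, $k$, $\nu_0$ and the formula used. Moreover $\widehat s=O_{\mathbb P}(r_n)$, and:*

*(i) If $\nu_0=\infty$, then $\widehat\xi$ is consistent.*

*(ii) In the Gaussian regime, the limit is standard Gaussian and $\widehat s/r_n\to1$ in probability.*

*(iii) In the stable regime, and under (3.2), the limits form a tight family as $k$ and $\nu_0$ vary. Also $\widehat s/r_n\le B_k+o_{\mathbb P}(1)$, where $B_k\to0$ in probability as $k\to\infty$.*

*Proof.* Represent $Y_{[i]}=Q(\Gamma_i/\Gamma_{n+1})$, where the $\Gamma_i$ are the arrival times of a unit Poisson process. For every $\eta>0$ there is $u_0$ such that, for large $n$ and $0<u\le v\le u_0$,

$$|\log(Q(u)/Q(v))-\gamma\log(v/u)|\le\eta\,(1+\log(v/u)). \tag{A1}$$

For fixed $F$ these are Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9). In the Pareto case they are immediate.

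By (A1), dominated convergence and (1.1),

$$Y_{[i]}/b_n\to\Gamma_i^{-\gamma},\qquad n\mathbb E(Y-Q(M/n))_+/b_n\to\frac{\gamma M^{1-\gamma}}{1-\gamma},\qquad \xi\asymp Q(p).$$

If $p_0=0$, then $\xi\sim c(\gamma)Q(p)$. In all cases $\overline F(x\xi)/p$ converges to a continuous function of $x>0$; when $p_0>0$ this uses the continuity of $F$. Put

$$y_i=\Gamma_k^{-\gamma}/(1-\gamma)\ \ (i\le k),\qquad y_i=\Gamma_i^{-\gamma}\ \ (i>k),$$

so that $Y^\circ_{[i]}/b_n\to y_i$ in probability.

*Case 1: formula (3.2).* We have $H_k\to\gamma G$, where $G=k^{-1}\sum_{i\le k}\log(\Gamma_{k+1}/\Gamma_i)$ is distributed as a mean of $k$ standard exponential variables and is independent of $\Gamma_{k+1}$. By (A1), $\log(Q(p)/Q(k/n))=\gamma L+o(1+L)$. Hence

$$T_n(g_n)=\frac{\sqrt k\,\{\log(k/\Gamma_{k+1})+L(G-1)\}}{G\sqrt{1+L^2}}+o_{\mathbb P}(1).$$

The limit is continuous whether the limit of $L$ is finite or infinite. Its absolute value is at most $\sqrt k(|\log(k/\Gamma_{k+1})|+|G-1|)/G$, which is tight in $k$. Since $1+L\le(1+\log k)r_n$, we may take $B_k=\gamma G(1+\log k)/\sqrt k$.

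*Case 2: formula (3.1) with $\nu_0<\infty$.* Since $\psi(y)=(1-2p)y_++py$ and the mean of the $Y_i^\circ$ is $O_{\mathbb P}(1)$,

$$\Psi_n(xb_n)/b_n\to\sum_i(y_i-x)_+-\nu_0x\qquad(x>0).$$

Thus $\widehat\xi/b_n$ converges to the unique root $x_*\in(0,y_1)$ of this decreasing function.

Given $(\Gamma_i)_{i>k}$, the variable $y_1$ has a density, and $x_*$ is a strictly increasing, piecewise affine function of it. So $x_*$ almost surely differs from every $y_i$, and

$$\widehat s\to s_*=\frac{\{\sum_i(y_i-x_*)_+^2\}^{1/2}}{x_*(\nu_0+\#\{i:y_i>x_*\})},\qquad T_n(g_n)\to\frac{\log(x_*\nu_0^\gamma/c(\gamma))}{s_*}.$$

On each piece, the last limit is the logarithm of a nonconstant affine function of $y_1$ divided by a positive algebraic function. It is therefore analytic and nonconstant, and its distribution has no atom.

*Case 3: $\nu_0=\infty$.* By (A1), $\xi=o(b_n)$ and $b_n=o(\nu\xi)$. Put $W=\psi(Y\wedge b_n-\xi)$. For large $n$ we have $|W|\le b_n$, and (1.1) gives $\mathbb E|W|\le2p\xi$. Therefore

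$$\sigma_n^2\le2b_n\nu\xi=o(\nu^2\xi^2),\qquad n\mathbb EW=-\tau n\mathbb E(Y-b_n)_+=O(b_n). \tag{A2}$$

We show below that $\Psi_n(\xi)=O_{\mathbb P}(\sigma_n)$ and that $N_n(\xi)$ is of exact order $\sigma_n$ in probability. Grant this for now.

The slope of $\Psi_n$ is $-\widehat D\le-\nu$, so $\widehat\xi-\xi=O_{\mathbb P}(\sigma_n/\nu)=o_{\mathbb P}(\xi)$. This gives (i). For fixed $x>0$, the number of $Y_i^\circ$ above $x\xi$ is $n\overline F(x\xi)+O_{\mathbb P}(\sqrt\nu)$. By monotonicity, $\widehat D/D_n\to1$ in probability, uniformly between $\xi$ and $\widehat\xi$. The triangle inequality also gives

$$|N_n(\widehat\xi)-N_n(\xi)|^2\le(\widehat\xi-\xi)^2\big(\#\{i:Y^\circ_i>\xi\wedge\widehat\xi\}+np^2\big)=O_{\mathbb P}(\sigma_n^2/\nu).$$

It follows that

$$T_n(g_n)=\Psi_n(\xi)/N_n(\xi)+o_{\mathbb P}(1),\qquad \widehat s/r_n=N_n(\xi)/\sigma_n+o_{\mathbb P}(1). \tag{A3}$$

Suppose first that $\gamma\le1/2$. For every $M>1$,

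$$\liminf_n\frac{\sigma_n^2}{b_n^2}\ge\frac14\int_1^Ms^{-2\gamma}ds,$$

so $b_n=o(\sigma_n)$. By (A2) and Lindeberg's theorem, $\sum_iW_i/\sigma_n$ is asymptotically standard Gaussian. Also $\sum_iW_i^2/\sigma_n^2\to1$ in probability, because its variance is at most $b_n^2/\sigma_n^2$. Finally $\sum_i|Y_i^\circ-Y_i\wedge b_n|=O_{\mathbb P}(b_n)$ and $\psi$ is 1-Lipschitz. The same limits therefore hold for $\Psi_n(\xi)/\sigma_n$ and $N_n(\xi)^2/\sigma_n^2$. With (A3), this proves (ii).

Suppose now that $\gamma>1/2$, and put $m=Q(M/n)$. By (A1), $\nu\xi^2=o(b_n^2)$ and

$$n\mathbb E[\psi(Y\wedge m-\xi)^2]\le n\mathbb E(Y\wedge m)^2+\nu\xi^2=\Big(\frac{2\gamma M^{1-2\gamma}}{2\gamma-1}+o(1)\Big)b_n^2. \tag{A4}$$

As $\sigma_n\ge(b_n-\xi)/2$, this shows that $\sigma_n\asymp b_n$. On the event $Y_{[k]}>m$,

$$\psi(Y_i^\circ-\xi)=\psi(Y_i\wedge m-\xi)+\tau(Y_i^\circ-m)_+ .$$

The first term has mean $-\tau\mathbb E(Y-m)_+$, and (A4) controls its fluctuations. Up to an error that vanishes in probability as $n\to\infty$ and then $M\to\infty$, the ratio $\Psi_n(\xi)/(\tau b_n)$ thus equals

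$$\sum_i(y_i-M^{-\gamma})_+-\frac{\gamma M^{1-\gamma}}{1-\gamma}=\sum_{i\le J}y_i-\frac{J^{1-\gamma}}{1-\gamma}+O_{\mathbb P}(M^{-\gamma}).$$

Here $J=\#\{i:\Gamma_i<M\}=M+O_{\mathbb P}(\sqrt M)$, and the equality follows by Taylor expansion. The same decomposition applies to $N_n(\xi)$. We obtain $\Psi_n(\xi)/(\tau b_n)\to S_k$ and $N_n(\xi)/(\tau b_n)\to\|y\|_2$ in probability, where

$$S_k=\frac{k\Gamma_k^{-\gamma}-k^{1-\gamma}}{1-\gamma}+\sum_{i>k}\Big(\Gamma_i^{-\gamma}-\int_{i-1}^is^{-\gamma}ds\Big).$$

Since $\mathbb E|\Gamma_i^{-\gamma}-i^{-\gamma}|=O(i^{-\gamma-1/2})$, the series converges absolutely and $S_k=O_{\mathbb P}(k^{1/2-\gamma})$. Since $\Gamma_i/i\to1$, the variable $k^{\gamma-1/2}\|y\|_2$ converges almost surely to a positive constant. Hence the limits $S_k/\|y\|_2$ are tight, and (iii) holds with $B_k=2\|y\|_2$.

Given $(\Gamma_i)_{i>k}$, the limit has the form $(ky_1+a)/(ky_1^2+a')^{1/2}$ with $a'>0$. This is analytic and nonconstant in $y_1$, so it has no atom. ∎

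The next lemma turns pointwise validity into locally uniform validity.

**Lemma 2.** *Let $\mathcal M$ be $\mathcal V_\gamma$ or $\mathcal W_\beta$, let $I_n$ be valid on $\mathcal M$, and let $\delta>0$. There is an open dense set $\mathcal O_\delta$ each point of which has a neighborhood $\mathcal U$ such that, for all large $n$,*

$$\inf_{F\in\mathcal U}\mathbb P_F(\xi_{\tau_n}(F)\in I_n)\ge1-\alpha-\delta .$$

*Proof.* The space $\mathcal M$ is an open subset of a complete metric space, so Baire's theorem applies to it.

The density of $\log Y$ at $V(t)$ is $e^{-t}/V'(t)$. By Scheffé's lemma, convergence in $\mathcal M$ implies convergence in total variation. By dominated convergence it also implies convergence of $e^{V(E)}$ in $L^1$, hence of each expectile. As $I_n$ is closed, its coverage is upper semicontinuous on $\mathcal M$.

Let $\mathcal C_N$ be the set on which coverage is at least $1-\alpha-\delta$ for all $n\ge N$. These sets are closed and, by validity, cover $\mathcal M$. The union $\mathcal O_\delta$ of their interiors is therefore dense. ∎

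**Lemma 3.** *Assume that $0<\kappa_0\le V'\le\kappa_1$ everywhere and that $V'\le\kappa_2<1$ on $[t_0,\infty)$. The following hold for $p\in(0,1/2]$, with constants depending only on $\kappa_0,\kappa_1,\kappa_2,t_0$.*

*(i) $\overline F(\xi)\asymp p$ and $\xi\asymp Q(p)$.*

*(ii) There are $c>0$ and $M_0\ge2$ with this property. Let $\widetilde V\ge V$ define an integrable distribution with expectile $\widetilde\xi$, and let $\widetilde V-V\ge\Delta$ on $[t_*,\infty)$, where $t_*\ge\log(1/p)+M_0$. Then*

$$\log\frac{\widetilde\xi}{\xi}\ge c\,\Delta\,\frac{e^{-t_*}Q(e^{-t_*})}{pQ(p)} .$$

*Proof.* (i) For $u=e^{-t}$,

$$\mathbb E(Y-Q(u))_+=uQ(u)\int_0^\infty(e^{V(t+s)-V(t)}-1)e^{-s}ds\asymp uQ(u).$$

In particular $\mu=\mathbb EY\asymp Q(1)$, so $\overline F(\mu)\asymp1$. Since $\xi\ge\mu$,

$$1\ge\mathbb E(1-Y/\xi)_+\ge\mathbb E(1-Y/\mu)_+=\mathbb E(Y-\mu)_+/\mu\asymp1.$$

The identity $\tau\mathbb E(Y-\xi)_+=p\mathbb E(\xi-Y)_+$ now gives $\overline F(\xi)\asymp p$. The bound on $V'$ then gives $\xi\asymp Q(p)$.

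(ii) Put $Y=e^{V(E)}$ and $\widetilde Y=e^{\widetilde V(E)}$. Let $w=\tau$ if $Y>\xi$ and $w=p$ otherwise. Then $\xi=\mathbb E(wY)/\mathbb Ew$. Since $\psi(y)\ge wy$, we also have $\widetilde\xi\ge\mathbb E(w\widetilde Y)/\mathbb Ew$.

Let $\pi$ be the probability measure with density proportional to $wY$. Jensen's inequality gives $\log(\widetilde\xi/\xi)\ge\Delta\,\pi(E>t_*)$. By (i), $M_0$ can be chosen so that $w=\tau$ on $\{E>t_*\}$. Then

$$\pi(E>t_*)\ge\frac{e^{-t_*}Q(e^{-t_*})}{2\xi(p+\overline F(\xi))},$$

and (i) completes the proof. ∎

We shall also use the following calculation. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Let $V'\ge\kappa_0$ and $\widetilde V=V+\eta\chi(\cdot-T)$, with $\eta,T>0$. At the point $e^{\widetilde V(t)}$, the log-likelihood ratio is zero for $t\le T$. For $t>T$ it is

$$\log\frac{d\widetilde F}{dF}=t'-t+\log\frac{V'(t')}{V'(t)+\eta\chi'(t-T)},\qquad 0\le t'-t\le\frac{\eta(t-T)}{\kappa_0}, \tag{A5}$$

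where $V(t')=\widetilde V(t)$.

### A.2 Proofs of the main results

*Proof of Theorem 1.* For (i), it suffices to treat an arbitrary sequence $\tau_n$. Passing to subsequences, we may assume that Lemma 1 applies. Let $G_\infty$ be the limiting distribution function, and $G_n(\cdot\,;g)$ that of $T_n(g)$ under the Pareto distribution with index $g$.

Since $G_\infty$ is continuous, Lemma 1 gives $\|G_n(\cdot\,;g_n)-G_\infty\|_\infty\to0$ for every deterministic sequence $g_n\to\gamma$. The same convergence therefore holds in probability at $g_n=\widehat\gamma$. Hence $G_\infty(t_a(\widehat\gamma))\to a$ in probability for each $a\in(0,1)$. By Lemma 1 applied to $F$, the variable $G_\infty(T_n(\widehat\gamma))$ is asymptotically uniform. This proves (i).

The length of the interval is $\widehat s\,(t_{1-\alpha/2}(\widehat\gamma)-t_{\alpha/2}(\widehat\gamma))$. Parts (ii) and (iii) thus follow from the corresponding parts of Lemma 1, noting that (3.2) applies in the extreme regime once $k\ge\sup_n\nu_n$. ∎

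*Proof of Theorem 2.* (i) We may assume that $\delta<2z$. Choose $z-\delta/2<a<a'<z$. Then choose an integer $J$ and $\delta'>0$ such that

$$(J+1)(\alpha+\delta')<2J\Phi(-a'). \tag{A6}$$

Let $F\in\mathcal O_{\delta'}$. With $W=\psi(Y\wedge b_n-\xi)$ and $\theta\in\mathbb R$ fixed, define

$$\frac{dF_{n,\theta}}{dF}=\omega=1+\theta\,\frac{W-\mathbb EW}{\sigma_n}.$$

Since $b_n=o(\sigma_n)$, the function $\omega$ tends to 1 uniformly. It is continuous, and constant above $b_n$.

We first check that $F_{n,\theta}\to F$ in $\mathcal V_\gamma$. For $y=e^{V(t)}$, put $s=-\log\overline F_{n,\theta}(y)$. Uniformly in $t$, we have $s=t+o(1)$ and $ds/dt=\omega(y)\overline F(y)/\overline F_{n,\theta}(y)=1+o(1)$, with $ds/dt=1$ above $b_n$. The claim follows because $V_{n,\theta}(s)=V(t)$ and $V'$ is bounded and uniformly continuous.

Next, $\sum_i\log\omega(Y_i)=\theta Z_n-\theta^2/2+o_{\mathbb P}(1)$, where $Z_n=\sum_i(W_i-\mathbb EW)/\sigma_n$ is asymptotically standard Gaussian. The sample distributions are therefore mutually contiguous. By the Neyman–Pearson lemma, the two error probabilities of any test between $\theta$ and $\theta+2a'$ sum to at least $2\Phi(-a')-o(1)$.

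Finally,

$$n\mathbb E_{n,\theta}\,\psi(Y-\xi)=\theta\,\frac{n\mathbb E[W\psi(Y-\xi)]}{\sigma_n}=\theta\,\frac{\sigma_n^2+O(b_n^2)}{\sigma_n}.$$

The function $x\mapsto n\mathbb E_{n,\theta}\psi(Y-x)$ has slope at most $-\nu$, and slope $-D_n(1+o(1))$ when $x/\xi\to1$. By (A2), it follows that $\log(\xi(F_{n,\theta})/\xi)=(\theta+o(1))r_n$.

Suppose that $\mathbb P_F(\ell(I_n)\le(2z-\delta)r_n)\to1$ along a subsequence. By contiguity, this also holds under each $F_{n,\theta}$. Write the midpoint of $\log I_n$ as $\log\xi+\widehat\theta r_n$. Lemma 2 gives, along the subsequence,

$$\mathbb P_{n,\theta}(|\widehat\theta-\theta|>a)\le\alpha+\delta'+o(1).$$

On the other hand, with $\theta_j=2ja'$, the testing bound gives

$$\mathbb P_{n,\theta_j}(\widehat\theta>\theta_j+a)+\mathbb P_{n,\theta_{j+1}}(\widehat\theta<\theta_{j+1}-a)\ge2\Phi(-a')-o(1).$$

Summing over $0\le j<J$ contradicts (A6).

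(ii) Let $F\in\mathcal O_{\delta/3}$ and $\Lambda=\log_+(1/\nu)$. Choose $\chi_n\in C^1$ vanishing on $(-\infty,0]$, such that $\chi_n'$ has compact support, takes values in $[0,1]$, and equals 1 on $[1,2+\Lambda]$. For $0\le\eta\le\eta_0$, put

$$V_\eta(t)=V\big(t+\eta\chi_n(t-\log n)\big),$$

and denote its expectile by $\xi^{(\eta)}$. If $\eta_0$ is small, three facts hold for all large $n$.

(a) Coverage under $V_\eta$ is at least $1-\alpha-\delta/3$. Indeed $V_\eta\in\mathcal V_\gamma$, and its distance from $V$ is at most $\eta\sup V'+o(1)$.

(b) The sample distributions under $V_\eta$ and $V$ are within $\delta/3$ in total variation. To see this, note that the density of $E+\eta\chi_n(E)$ is at least $1/(1+\eta)$ times that of $E$. The perturbation acts on an event of probability $1/n$, so the distance is at most $\eta/n$ for one observation and $\eta$ for the sample.

(c) There is $c>0$ such that $\log(\xi^{(\eta)}/\xi^{(\eta')})\ge c(\eta-\eta')r_n$ whenever $\eta>\eta'$. For this, apply Lemma 3(ii) to $V_{\eta'}$ and $V_\eta$ with

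$$t_*=\log n+\Lambda+M_0,\qquad \Delta=(\eta-\eta')(1+\Lambda)\inf V'.$$

The fraction in that lemma is bounded below by a positive constant in the extreme regime, and by a multiple of $b_n/(\nu\xi)\asymp r_n$ in the stable regime.

Now take an integer $J\ge3/\delta$ and consider the $J$ points $\xi^{(j\eta_0/J)}$, $1\le j\le J$. By (a) and (b), each belongs to $I_n$ with $\mathbb P_F$-probability at least $1-\alpha-2\delta/3$. By (c), an interval of length at most $\varepsilon r_n$, with $\varepsilon=c\eta_0/(2J)$, contains at most one of them. Taking expectations of the number of points covered,

$$J(1-\alpha-2\delta/3)\le J\,\mathbb P_F(\ell(I_n)>\varepsilon r_n)+1 .$$

This is the required bound. ∎

*Proof of Theorem 3.* Work along a subsequence on which $\nu_n\le\overline\nu<\infty$. Put $\gamma_j=\gamma j/(j+1)$ and $\eta_j=\gamma_{j+1}-\gamma_j$. Start from $V_1(0)=0$ and $V_1'(t)=\gamma_1(1-e^{-t}/2)$, and define recursively

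$$V_{j+1}=V_j+\eta_j\chi(\cdot-T_j),$$

with $T_j$ chosen below. For large $t$ we have $V_j'(t)=\gamma_j-\gamma_1e^{-t}/2$, so the distribution $F_j$ belongs to $\mathcal H$. All derivatives lie in $[\gamma_1/2,\gamma]$, so Lemma 3 applies with common constants.

Given $V_j$, consider $\widetilde V=V_j+\eta_j\chi(\cdot-T)$ with $T=\log n-M$. By Lemma 3(i),

$$\xi_{\tau_n}(\widetilde F)/\xi_{\tau_n}(F_j)\ge c\exp\{\eta_j(M-\log\overline\nu-1)\}.$$

Fix $M$ so that the right-hand side exceeds $jC_{F_j}$.

By (A5), the log-likelihood ratio of a sample $(e^{\widetilde V(E_i)})$ with respect to $F_j$ is at most a constant times $\sum_i(1+E_i-T)\mathbb 1\{E_i>T\}$. This sum has mean $2e^M$, which does not depend on $n$. Hence $\widetilde F^{\otimes n}$ is contiguous to $F_j^{\otimes n}$. The assumption on $R_n$ at $F_j$ then yields

$$\mathbb P_{\widetilde F}\big(R_n\le\xi_{\tau_n}(\widetilde F)/j\big)\to1 .$$

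Choose $n=n_j$ so large that this probability is at least $1-1/j$. With $T_j=\log n_j-M$, $T_0=0$ and $n_0=1$, require also that $n_j>n_{j-1}$, $T_j\ge T_{j-1}+j$ and $n_{j-1}e^{-T_j}\le1/j$.

Let $V=\lim_jV_j$, with distribution $F$. Since $V\ge V_{j+1}$, the expectiles of $F$ dominate those of $F_{j+1}$. Since $V=V_{j+1}$ on $[0,T_{j+1}]$, samples of size $n_j$ from the two distributions can be made to coincide with probability at least $1-1/j$. Therefore

$$\mathbb P_F\big(R_{n_j}\le\xi_{\tau_{n_j}}(F)/j\big)\ge1-2/j .$$

It remains to check the second-order condition. Put

$$A(e^t)=V'(t)-\gamma=-\tfrac12\gamma_1e^{-t}-\sum_i\eta_i\{1-\chi'(t-T_i)\}.$$

This function is smooth, negative and increasing. On $[T_{j-1},T_j]$ the sum lies between $\gamma/(j+1)$ and $\gamma/j$, while $e^{-t}=o(1/j)$. As $T_j-T_{j-1}\to\infty$, the function $|A|$ tends to zero and is slowly varying. Hence

$$V(t+s)-V(t)-\gamma s=(s+o(1))A(e^t),$$

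which is $\mathcal C_2(\gamma,0,A)$.

This proves the first assertion, and with it the necessity of $\nu_n\to\infty$ for consistency. Sufficiency is Lemma 1(i). ∎

*Proof of Theorem 4.* Put $K_n=n^{2\beta/(1+2\beta)}$, so that $(K_n/n)^\beta=K_n^{-1/2}$.

(i) For $F\in\mathcal H$ there are constants $a$ and $d\ne0$ such that

$$\log Q(u)=a-\gamma\log u+du^\beta(1+o(1)) \tag{A7}$$

(de Haan and Ferreira, 2006, Section 2.3). Use the representation in the proof of Lemma 1. By the law of the iterated logarithm, $\log\{n\Gamma_j/(j\Gamma_{n+1})\}=O_{\mathbb P}(j^{-1/2}\log n)$, uniformly in $j\le n$. So, for any $\theta_0\in(0,1/(1+2\beta))$,

$$\Delta_j=d(2^\beta-1)^2(j/n)^\beta(1+o_{\mathbb P}(1))$$

uniformly in $n^{1-\theta_0}\le j\le j_0$.

It follows first that $\beta^*\to\beta$ in probability. Hence $j_1$ and $j_2$ lie in such a range with probability tending to one. Consequently $(\widehat\beta-\beta)\log n\to0$, $\widehat d\to d$ and $K/(\lambda K_n)\to1$, all in probability.

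By (A7),

$$H_K=\frac\gamma K\sum_{i\le K}i\log\frac{\Gamma_{i+1}}{\Gamma_i}-\frac{d\beta}{1+\beta}\Big(\frac Kn\Big)^\beta+o_{\mathbb P}(K_n^{-1/2}).$$

The summands are independent and standard exponential. Anscombe's central limit theorem for random sums therefore gives $\sqrt K(\widetilde\gamma-\gamma)\to\mathcal N(0,\gamma^2)$ in distribution.

With $\mu=\mathbb EY$, equation (1.1) reads $(1-2p)\mathbb E(Y-\xi)_+=p(\xi-\mu)$. Inserting (A7),

$$\xi^{1-\gamma}(\xi-\mu)^\gamma=c(\gamma)e^ap^{-\gamma}\big(1+O(p^\beta+p)\big).$$

Truncation at $b_n$ gives $\overline Y-\mu=O_{\mathbb P}(b_n/\sqrt n)=O_{\mathbb P}(\xi/\sqrt n)$. Moreover $\log Y_{[K+1]}=a+\gamma\log(n/K)+O_{\mathbb P}(K_n^{-1/2})$.

Both $\xi$ and $\widetilde\xi$ tend to infinity. Between them, the logarithm of the left-hand side of (5.1) thus has derivative $1+o_{\mathbb P}(1)$ with respect to $\log x$. Comparing (5.1) with the previous display,

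$$\log(\widetilde\xi/\xi)=(\widetilde\gamma-\gamma)\log(K/\nu)(1+o_{\mathbb P}(1))+O_{\mathbb P}(K_n^{-1/2}).$$

Since $\log(K/\nu)\to\infty$, the coverage tends to $1-\alpha$. The bound on the length follows from $\log(K/\nu)\le\log(1/p)$.

(ii) Take $F$ in the set $\mathcal O_{\delta/3}\subset\mathcal W_\beta$ of Lemma 2. Put $T=\log(n/K_n)$ and

$$V_\eta=V+\eta K_n^{-1/2}\chi(\cdot-T),\qquad 0\le\eta\le\eta_0 .$$

We verify facts (a)–(c) from the proof of Theorem 2(ii), with $r_n^\star$ in place of $r_n$.

The perturbation raises the tail index by $\eta K_n^{-1/2}$. It changes the remainder $V'-\gamma$ by at most that amount, and only on $[0,T+1]$. Since $e^{\beta T}=K_n^{1/2}$, its norm is at most $\eta(1+e^\beta)$. This gives (a) for small $\eta_0$.

For $t'\ge t\ge T$, the convergence of $e^{\beta t}(V'(t)-\gamma)$ gives $|V'(t')-V'(t)|\le K_n^{-1/2}\{o(1)+C(t'-t)\}$. By (A5), the log-likelihood ratio is then bounded in absolute value by

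$$C(\eta+o(1))K_n^{-1/2}(1+t-T)\,\mathbb 1\{t>T\}.$$

Since $\mathbb P(E>T)=K_n/n$, the squared Hellinger distance for one observation is at most $C'(\eta+o(1))^2/n$. The total variation distance between the samples is therefore at most $C''(\eta+o(1))$, which gives (b).

Finally, apply Lemma 3(ii) with $t_*=\log(1/p)+M_0$. Because $p=O(1/n)$ and $T=(\log n)/(1+2\beta)$, we have $\chi(t_*-T)\ge c\log(1/p)$ for large $n$. This gives (c), and the counting argument of Theorem 2(ii) completes the proof. ∎
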